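# How Many Prediction Functions Must a Learner Consult?

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeSantis, Markowsky and Wegman showed how to predict a sequence almost as well as the best of a countable collection of prediction functions, and how to find the function which generated it. Both procedures run more and more functions side by side. We ask how many functions have to be consulted about each new term.

For prediction, suppose $t^\alpha$ functions may be consulted before term $t$, where $0<\alpha\le1$. An excess entropy of $c\ln j+O(1)$ over the $j^{th}$ function is attainable if $c>1/\alpha$, and unattainable if $c<1/\alpha$. We also find the exact leading constant for every fixed number $k\ge2$ of consultations. For finding the generator, two consultations per term suffice whenever the $L_2$ distances diverge. One suffices for distances growing like $\rho(n)$ if and only if $\sum\rho(n)^4/n^2=\infty$.

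## 1 Introduction

How many rival theories must be worked out before each experiment? When theories make definite statements, Gold's learner [Go] needs only one, which it keeps until the data contradict it. A theory which only assigns probabilities may never be contradicted, so it is judged against its rivals.

DeSantis, Markowsky and Wegman [DMW] turned this comparison into two algorithms, one for each of the purposes they saw in learning. The first predicts. It averages the functions $f_1,f_2,\dots$, and its entropy exceeds that of $f_j$ by at most about $3\ln j$. The second finds the underlying cause. It converges on the generating function when the other functions are infinitely far from it in the $L_2$ norm.

Those authors named the cost of dovetailing the functions as the obstacle to using their results. On an alphabet of $m$ symbols, their predictor asks about $m^t$ functions for an opinion on term $t$. If the functions are Markov chains, each of these chains takes part in each prediction. We determine how many opinions are needed.

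Consider first the bound $3\ln j+O(1)$. A deterministic learner needs exponentially many opinions to attain it. A learner which flips coins can attain it with $t^{1/3+\epsilon}$ opinions about term $t$, and cannot with $t^{1/3-\epsilon}$.

Consider next the search for the generator. Two opinions per term are enough under the $L_2$ condition of [DMW]. With a single opinion per term learning remains possible, but the relevant norm changes. If two functions differ by $\epsilon_t$ on term $t$, a learner who hears both needs $\sum\epsilon_t^2=\infty$, and a learner who hears one at a time needs $\sum\epsilon_t^4=\infty$.

Section 2 describes the model and the results. Section 3 relates them to earlier work, and Section 4 mentions some uses. The proofs are in Section 5.

## 2 Our model

The terms $s(1),s(2),\dots$ come from a fixed alphabet of $m\ge2$ symbols. A prediction function $f$ assigns to every finite string a probability distribution for the next symbol. It is *oblivious* if the distribution depends only on the length of the string. When the sequence is understood, $f(t,y)$ is the probability given to $y$ as term $t$, and $f(t)=f(t,s(t))$. The entropy of $f$ is
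$$Ent_{f,n}=-\sum_{t\le n}\ln f(t).$$

The functions are available through an oracle which, given $j$ and $t$, returns the distribution $f_j(t,\cdot)$. The predictor of [DMW] may ask about the coming term or about earlier ones. We call a query about the coming term a *consultation*, and a query about a term already seen a *review*. Queries may be adaptive, and the learner may flip coins.

**Making predictions.** Here we limit consultations and allow any finite number of reviews. After its queries the learner announces a distribution $G(t,\cdot)$, which may be any function of what it has seen. The collection and the sequence are arbitrary, but fixed in advance. The *regret* against $f_j$ is $Ent_{G,n}-Ent_{f_j,n}$, considered whenever the second entropy is finite.

Let $R(n,K,k)$ be the smallest worst-case expected regret achievable against the best of $K$ functions, on $n$ terms, with $k$ consultations per term. A collection is *$M$-close* if $f_i(t,y)\le Mf_j(t,y)$ always holds. Let $R_M(n,K,k)$ be the same quantity for $M$-close collections.

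With unlimited consultations the regret is at most $\ln K$. Theorem 2 says that with $k$ consultations the optimal multiplier of $\ln K$ for $M$-close collections is exactly $1/\eta$, where
$$\frac{M^\eta-1}{\eta}=k\ln\Big(1+\frac{M-1}{k}\Big).\tag{1}$$
As $M\to1$ this multiplier tends to $k/(k-1)$. For unrestricted collections, Theorem 3 gives, over a wide range of the parameters,
$$R(n,K,k)\sim \ln K\cdot\max\Big\{1,\frac{\ln n}{\lambda_k}\Big\},\qquad\text{where } e^{\lambda_k}=1+k\lambda_k .$$
Theorem 4 gives the threshold $1/\alpha$ for countable collections. Its upper bound holds with high probability for all $j$ and $n$ at once.

These results do not make the total work small, and Example 1 shows that this is impossible. They show how little of the work has to concern the term being predicted.

**Finding underlying causes.** Here the sequence is generated by one of the functions. Unlimited reviews would make consultations unnecessary, so we allow no reviews, and every query is counted. Following [DMW], put
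$$\|f-g\|_{2,n}^2=\sum_{t\le n}\sum_y\big(f(t,y)-g(t,y)\big)^2 .$$
Theorem 6 says that two consultations per term suffice if the distance from the generator to each other function tends to infinity. Theorem 7 says exactly how fast these distances must grow for one consultation to suffice.

## 3 Comparison with previous work

When every function is consulted, the optimal multiplier of $\ln K$ is known for a wide class of loss functions, through the work of Vovk [Vo] and of Haussler, Kivinen and Warmuth [HKW]. We take two ideas from that literature: raising likelihoods to a power $\eta$, and proving lower bounds with independent random experts. Seldin et al. [SBCA] limited the number of experts observed, and obtained regret of order $\sqrt n$ for general bounded losses.

The closest work on prediction is by Saad and Blanchard [SaBl]. They separate the experts used for a prediction from those observed afterwards. For bounded exp-concave losses with full feedback, they show that averaging two draws from exponential weights gives regret $O(\ln K)$. This gives the order of magnitude in Theorem 2 for fixed $M$, and our algorithm is the $k$-draw version of theirs. Their bound does not improve when more than two experts are combined, and it needs a bounded loss, which entropy is not. We obtain the exact constant, its dependence on $k$, a matching lower bound for all learners, and the unbounded case.

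Bhaskara et al. [BGIKM] let the learner probe two experts and suffer the smaller of their losses. They obtain regret $O(\ln K)$ from what they call a reverse prophet inequality. Theorem 1 is a sharp inequality of the same kind. Its two sides are known in variational inference as the importance weighted bound [BGS] and the Rényi bound [LiTu], and [DBSD] studies a family of bounds connecting them. We have not seen the comparison in Theorem 1 before.

The distinguishability conditions of [DMW] are close relatives of Kakutani's theorem [Ka]. Later work showed that tests of a lone forecaster can be passed by an uninformed one [Sa], while two forecasters can be usefully compared [AlWe], [KaSm]. Those comparisons see both forecasts for every term. To our knowledge the intermediate case, with many forecasters heard one at a time, has not been treated.

Our proof for that case uses the Brier score [Br] and the importance weighting of bandit algorithms [ACFS]. The lower bound uses the fact that a coarsened correct forecast remains calibrated [DeFi]. Its fourth power has the same origin as the $n^{-1/4}$ rate for estimating mixtures [Ch].

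## 4 Possible applications

One example is data compression with a large pool of models. Suppose scoring models on old text can be done in the background, while each model used to code the next symbol adds delay. An encoder and decoder who share random bits can average $k$ sampled models, and equation (1) gives the exponent with which to sample them. If the models agree within a factor of 2, then two samples lose at most about $2.26\ln K$ in expectation, against $\ln K$ for the full average.

A second example is the probing model of [BGIKM]. Apply Theorem 1 to $X=M^U$ with $0\le U\le1$, divide by $\ln M$, and let $M\to\infty$. By Lemma 2,
$$E\max(U_1,\dots,U_k)\ge\lambda_k^{-1}\ln Ee^{\lambda_kU}.$$
The telescoping sum in the proof of Theorem 2 then gives regret at most $(\ln K)/\lambda_k$ with $k$ probes. For two probes this is less than $0.8\ln K$.

A third example is the auditing of forecasters who charge by the forecast. Theorems 6 and 7 show that there are pairs of forecasters whom an auditor can separate only by buying two forecasts of the same event.

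## 5 Formal treatment

### 5.1 Consulting in order to make predictions

**Definition 1** *For $k>1$ and $M>1$, let $\eta(k,M)$ be the solution $\eta\in(0,1)$ of (1). Let $\lambda_k$ be the positive solution of $e^\lambda=1+k\lambda$.*

As $\eta$ goes from 0 to 1, the left side of (1) increases from $\ln M$ to $M-1$. The right side increases between the same limits as $k$ goes from 1 to $\infty$. So $\eta(k,M)$ is well defined and increasing in $k$. We have $\lambda_2=1.256\ldots$, $\ \ln k\le\lambda_k\le2\ln k$, and $\lambda_k\sim\ln k$ as $k\to\infty$.

**Theorem 1** *Let $k\ge2$, and let $X,X_1,\dots,X_k$ be independent and identically distributed in an interval $[a,aM]$ with $a>0$. Put $\bar X=(X_1+\dots+X_k)/k$ and $\eta=\eta(k,M)$. Then*
$$E\ln\bar X\ \ge\ \frac1\eta\ln EX^\eta .$$
*No larger $\eta$ has this property.*

**Proof.** We first reduce to distributions with two values. By approximation we may assume that $X$ has finite support. The identity
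$$E\ln\bar X=\int_0^\infty\Big(e^{-v}-\big(Ee^{-vX/k}\big)^k\Big)\frac{dv}v$$
shows that $E\ln\bar X$ is concave in the distribution of $X$. The distributions on a given finite set with a given value of $EX^\eta$ form a polytope, whose vertices have at most two atoms. The minimum is attained at a vertex. After scaling, we may therefore assume that $X=z$ with probability $x$ and $X=1$ otherwise, where $1<z\le M$.

Put $r=k/(z-1)$, so that $rz=r+k$. Let $B$ be binomial with parameters $k$ and $x$. We must show that
$$F(x)=E\ln(1+B/r)-\frac1\eta\ln\big(1+(z^\eta-1)x\big)$$
is nonnegative on $[0,1]$. Note that $F(0)=F(1)=0$.

Put $\Delta_b=\ln(1+1/(b+r))$. The first term of $F$ has derivative $k\sum_b\Delta_b\binom{k-1}bx^b(1-x)^{k-1-b}$. Multiplying $F'$ by $(1-x)+z^\eta x$ gives
$$\big(1+(z^\eta-1)x\big)F'(x)=\sum_{b=0}^k\gamma_b\binom kbx^b(1-x)^{k-b},\tag2$$
where
$$\gamma_b=(k-b)\Delta_b+z^\eta\,b\Delta_{b-1}-\frac{z^\eta-1}\eta ,$$
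and the middle term is zero for $b=0$.

We claim that the indices with $\gamma_b\ge0$ form an initial segment $\{0,\dots,b_0\}$. If so, the right side of (2) divided by $x^{b_0}(1-x)^{k-b_0}$ is nonincreasing in $x$. Then $F'$ can change sign only from positive to negative, and $F\ge0$ follows.

To prove the claim, begin with
$$\gamma_0=H(z):=k\ln\Big(1+\frac{z-1}k\Big)-\frac{z^\eta-1}\eta .$$
The derivative $H'(z)$ has the sign of $z^{1-\eta}-1-(z-1)/k$, a concave function which vanishes at 1. So on $(1,\infty)$ it can change sign only from positive to negative. Since $H(1)=H(M)=0$, we get $\gamma_0\ge0$.

*Case $r>1$.* Put $u=b+r$. Then $\Delta_b=\int_0^1dv/(u+v)$ and $\Delta_{b-1}=\int_0^1dv/(u-v)$, and hence
$$u\gamma_b=\int_0^1\Big[(rz+v)\frac u{u+v}-z^\eta(r-v)\frac u{u-v}\Big]dv+(z^\eta-1)\Big(1-\frac1\eta\Big)u .$$
For real $u>1$, the function $u/(u+v)$ is concave and $u/(u-v)$ is convex. Thus the right side is concave in $u$. It is nonnegative at $u=r$, and the claim follows.

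*Case $r\le1$.* It suffices to show $\gamma_1\ge\dots\ge\gamma_k$. Let $1\le b<k$ and $u=b+r$. Then
$$b(\Delta_{b-1}-\Delta_b)=b\ln\Big(1+\frac1{u^2-1}\Big)\ge\ln\Big(1+\frac b{u^2-1}\Big)$$
(by Bernoulli's inequality)
$$\ge\ln\Big(1+\frac{b+1}{u(u+1)}\Big)=\ln\Big(1+\frac{1-r}u+\frac r{u+1}\Big)$$
(since $r\le1$)
$$\ge(1-r)\Delta_b+r\Delta_{b+1}$$
(by concavity of the logarithm). Equivalently, $(b+1)\Delta_b-b\Delta_{b-1}\le r(\Delta_b-\Delta_{b+1})$. Using $z^\eta r\le r+k$, we obtain
$$\gamma_b-\gamma_{b+1}\ge(k-b)(\Delta_b-\Delta_{b+1})+\Delta_{b+1}-(r+k)(\Delta_b-\Delta_{b+1})=(u+1)\Delta_{b+1}-u\Delta_b .$$
This is nonnegative because $u\ln(1+1/u)$ is increasing. The claim is proved.

Finally, if $\eta>\eta(k,M)$ and $z=M$, then $F'(0)=\gamma_0<0$, so the inequality fails for small $x$. □

Theorem 1 will bound the regret of one particular algorithm. The next lemma shows that the same equation governs every learner.

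**Lemma 1** *Put $\eta=\eta(k,M)$ and $\lambda=\eta\ln M$. Let $n,K,k,M$ vary so that $\lambda$ stays bounded away from zero, $(\ln K)/\lambda\to\infty$, and $n/(M\ln K)\to\infty$. Then $R_M(n,K,k)\ge(1-o(1))(\ln K)/\eta$.*

**Proof.** Fix $0<\epsilon<1$. Put
$$\Phi=1+\frac{M-1}k,\qquad \mu=\frac{(1-\epsilon)\ln K}{\lambda e^\lambda-e^\lambda+1},\qquad\nu=\mu e^\lambda .$$
By these definitions and (1),
$$\lambda\nu-\nu+\mu=(1-\epsilon)\ln K,\qquad \mu k\ln\Phi=\frac{\nu-\mu}\eta .\tag3$$
Since $\lambda$ is bounded away from zero, $\lambda\nu$ has the same order as $\ln K$. So $\nu\to\infty$ and $\nu=O(\ln K)$.

Let $\tau=(M\ln K/n)^{1/2}$, $p=\tau/M$ and $S=np=(\ln K)/\tau$. Then $\tau\to0$ and $\nu=o(S)$. Put $x_1=\mu/S$ and $x_0=x_1/\Phi$.

We choose the sequence and the collection at random, using two symbols. The terms are independent, and each equals 1 with probability $p$. Given the sequence, each pair $(j,t)$ is independently *marked* with probability $x_{s(t)}$. Set $f_j(t,1)=Mp$ if $(j,t)$ is marked, and $f_j(t,1)=p$ otherwise. These functions are oblivious, and they are $M$-close once $\tau\le1/2$. By the *gain* of a predictor we mean the entropy of the constant prediction $p$ minus its own entropy.

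*The gain of the best function.* Let $N_j$ count the marks of $f_j$ on terms equal to 1. With probability tending to one there are $S'=(1+o(1))S$ such terms. Given such a sequence, the $N_j$ are independent binomials with parameters $S'$ and $x_1$.

Compare this distribution with the binomial whose parameters are $S'$ and $x_2=\nu/S$. The latter gives probability at least $1/2$ to values $N=(1+o(1))\nu$. At these values the ratio of the two distributions is
$$e^{-\lambda N}\Big(\frac{1-x_1}{1-x_2}\Big)^{S'-N}\ge e^{-\lambda N+(S'-N)(x_2-x_1)}=K^{-1+\epsilon-o(1)},$$
by (3). As there are $K$ independent trials, $E\max_jN_j\ge(1-o(1))\nu$.

Take the first function which maximizes $N_j$. It gains $\ln M$ for each mark on a 1. Its choice does not involve the marks on 0's, so their expected number is at most $nx_0$. Each of them costs
$$\ln\frac{1-p}{1-Mp}\le\frac{(M-1)p}{1-\tau}.$$
Its expected gain is therefore at least
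$$(1-o(1))\,\nu\ln M-\frac{\mu(M-1)}{(1-\tau)\Phi}.\tag4$$

*The gain of the learner.* Reveal all earlier terms and marks, which makes reviews useless. We may assume that the learner inspects $k$ different marks for term $t$, supplying extra independent ones if necessary. However it chooses them, the results form a vector $Z$ whose entries, given $s(t)$, are independent bits with mean $x_{s(t)}$. The pair $(s(t),Z)$ is independent of the past and of the learner's coins.

Hence the expected gain on term $t$ is at most the mutual information of $s(t)$ and $Z$. For any fixed distribution $Q$, this information is at most the average relative entropy of the conditional distribution of $Z$ with respect to $Q$. Take for $Q$ the distribution of $Z$ given $s(t)=0$. The total expected gain is then at most
$$npk\Big(x_1\ln\Phi+(1-x_1)\ln\frac{1-x_1}{1-x_0}\Big)\le\mu k\ln\Phi-(1-x_1)\frac{\mu(M-1)}\Phi .\tag5$$
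Here we used $\ln\frac{1-x_1}{1-x_0}\le x_0-x_1$ and $k(1-1/\Phi)=(M-1)/\Phi$.

The last identity also gives $(M-1)/\Phi\le k\ln\Phi$. Subtracting (5) from (4) and using (3), the expected regret is at least
$$(1-o(1))\frac{\lambda\nu}\eta-(1+o(1))\frac{\nu-\mu}\eta=(1-\epsilon-o(1))\frac{\ln K}\eta .$$
Some fixed collection and sequence give at least this average, and $\epsilon$ was arbitrary. □

**Theorem 2** *Let $k\ge2$, $M>1$ and $\eta=\eta(k,M)$. For any positive weights $w_j$ with sum one, there is a learner with $k$ consultations per term whose expected regret against $f_j$, in any $M$-close collection, is at most $\eta^{-1}\ln(1/w_j)$. For fixed $k$ and $M$,*
$$R_M(n,K,k)\sim\frac{\ln K}{\eta}\qquad\text{as }K\to\infty\text{ and }n/\ln K\to\infty .$$

**Proof.** Put $W_t=\sum_jw_j\prod_{u\le t}f_j(u)^\eta$. Before term $t$, draw $k$ indices independently from the distribution
$$q_t(j)=\frac{w_j\prod_{u<t}f_j(u)^\eta}{W_{t-1}} .$$
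To make a draw, propose $j$ with probability $w_j$, accept it with probability $\prod_{u<t}f_j(u)^\eta$, and repeat until acceptance. With probability one this takes finitely many reviews.

Consult the $k$ functions drawn, and announce their average. Theorem 1, applied to $X=f_J(t)$ with $J$ drawn from $q_t$, gives
$$E\ln G(t)\ge\eta^{-1}\ln(W_t/W_{t-1}).$$
Summing over $t$,
$$E\,Ent_{G,n}\le-\eta^{-1}\ln W_n\le Ent_{f_j,n}+\eta^{-1}\ln(1/w_j).$$
For the last statement, take $w_j=1/K$ and use Lemma 1. □

To remove the assumption of closeness we need the behavior of $\eta$ for large $M$, uniformly in $k$.

**Lemma 2** *If $L=\ln M\ge9$ and $k>1$, then*
$$(1-3/\sqrt L)\min\{1,\lambda_k/L\}\le\eta(k,M)\le\min\{1,\lambda_k/L\}.$$

**Proof.** Put $h(\lambda)=(e^\lambda-1)/\lambda=\int_0^1e^{\lambda v}dv$. Then $h(\lambda_k)=k$. Equation (1) says that $h(\eta L)=k\theta$, where $\theta=L^{-1}\ln(1+(M-1)/k)$ lies between $1-(\ln k)/L$ and 1. This gives the upper bound.

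The function $\ln h$ is convex with derivative $1/2$ at zero. Hence
$$\lambda_k-\eta L\le2\ln(1/\theta)\le2(1-\theta)/\theta .$$
If $\ln k\le L-\sqrt L$, the right side is at most $2(\ln k)/\sqrt L\le2\lambda_k/\sqrt L$, which gives the lower bound. For larger $k$, monotonicity in $k$ gives $\eta\ge(1-2/\sqrt L)(1-1/\sqrt L)$. □

**Theorem 3** *Let $n\to\infty$, with $k\ge2$, $\ \ln K/\ln k\to\infty$ and $\ln K=n^{o(1)}$. Then*
$$R(n,K,k)\sim\ln K\cdot\max\{1,(\ln n)/\lambda_k\}.$$

**Proof.** Replace each $f_j$ by $(1-1/n)f_j+1/(mn)$. This adds at most 2 to its entropy and makes the collection $mn$-close. By Theorem 2,
$$R(n,K,k)\le2+\frac{\ln K}{\eta(k,mn)}.$$
For the lower bound take $M=n^{1-\epsilon}$. By Lemma 2, $\eta\ln M$ is bounded away from zero and is at most $2\ln k$, so Lemma 1 applies. Evaluate both bounds by Lemma 2 and let $\epsilon\to0$. □

So far the bounds are on expected regret. A variant of Theorem 1 controls the whole run of the learner.

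**Lemma 3** *Let $X$ and $\bar X$ be as in Theorem 1. If $0<\eta<1$ and*
$$M^\eta\le1+\eta\,\frac{(k+1)(M-1)}{k+M},\tag6$$
*then $EX^\eta\cdot E\bar X^{-\eta}\le1$.*

**Proof.** Put $D(z)=1+\eta(k+1)(z-1)/(k+z)-z^\eta$, so that $D(1)=0$. The derivative $D'(z)$ has the sign of $z^{(1-\eta)/2}-(k+z)/(k+1)$, which is strictly concave and vanishes at 1. Since $D(M)\ge0$, the derivative is positive somewhere in $(1,M)$. It is therefore negative on $(0,1)$, and changes sign at most once on $(1,\infty)$. Thus $D\ge0$ on $(0,M]$.

Put $X_0=X$ and $T=X_0+\dots+X_k$. The ratios $z_i=kX_i/(T-X_i)$ lie in $(0,M]$, and the numbers
$$\frac{z_i-1}{k+z_i}=\frac{(k+1)X_i-T}{kT}$$
sum to zero. Summing the inequalities $D(z_i)\ge0$ gives $\sum_iz_i^\eta\le k+1$. By symmetry $Ez_0^\eta\le1$. Since $z_0=X/\bar X$, the lemma follows by independence. □

**Theorem 4** *Let $0<\alpha\le1$, and allow $\lceil t^\alpha\rceil$ consultations about term $t$.*

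1. *If $c>1/\alpha$, there are a learner and a constant $C$ with the following property. For every countable collection, every sequence and every $0<\delta<1$, with probability at least $1-\delta$,*
$$Ent_{G,n}\le Ent_{f_j,n}+c\ln(j/\delta)+C\qquad\text{for all }j\text{ and }n.$$
*In particular the expected regret against $f_j$ is at most $c\ln j+c+C$.*

2. *If $c<1/\alpha$, no learner has expected regret at most $c\ln j+O(1)$ uniformly over collections, sequences, $j$ and $n$.*

**Proof.** Choose $\eta$ with $1/c<\eta<\alpha$, and take $w_j$ proportional to $j^{-c\eta}$. Put
$$\beta_t=\frac1{(t+1)\ln^2(t+2)},\qquad g_j(t,y)=(1-\beta_t)f_j(t,y)+\frac{\beta_t}m .$$
On term $t$ the $g_j$ agree within the factor $M_t=m/\beta_t=t^{1+o(1)}$. For $M=M_t$ and $k=\lceil t^\alpha\rceil$, the left side of (6) is $t^{\eta+o(1)}$ and the right side is $t^{\alpha+o(1)}$. So (6) holds from some $t_0$ on.

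Predict uniformly before $t_0$. From then on run the algorithm of Theorem 2 on the $g_j$, with this $\eta$ and with $\lceil t^\alpha\rceil$ draws. By Lemma 3,
$$\sum_jw_j\prod_{t_0\le t\le n}\big(g_j(t)/G(t)\big)^\eta$$
is a nonnegative supermartingale with initial value 1. With probability at least $1-\delta$ it never exceeds $1/\delta$. In that event, for all $j$ and $n$,
$$Ent_{G,n}\le Ent_{f_j,n}+\frac1\eta\ln\frac1{w_j\delta}+t_0\ln m+\sum_t\ln\frac1{1-\beta_t}.$$
The last series converges, and part 1 follows.

For part 2, take $k=\lceil n^\alpha\rceil$ and $K=\lceil e^{\ln^2n}\rceil$. Theorem 3 gives $R(n,K,k)\sim(\ln K)/\alpha$. A list of $K$ functions can be made infinite by repeating $f_1$. So the supposed learner would give $R(n,K,k)\le c\ln K+O(1)$, a contradiction. □

Without coin flips, the exponential dovetailing of [DMW] cannot be avoided.

**Theorem 5** *If a deterministic learner always makes at most $Q$ consultations about the first $n$ terms, it can be forced to have regret at least $n\ln m$ against some $f_j$ with $j\le Q+1$. Hence a regret bound $c\ln j+C$ requires $Q+1\ge e^{-C/c}m^{n/c}$.*

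**Proof.** Build the collection one term at a time. Answer every consultation about term $t$ with the uniform distribution. Let $s(t)$ be a symbol to which the learner gives probability at most $1/m$. Let every function not consulted about term $t$ give $s(t)$ probability one. Reviews are answered from values already fixed. One of $f_1,\dots,f_{Q+1}$ is never consulted, and its entropy is zero. □

**Example 1** Coin flips do not remove the need for many reviews. Suppose a learner makes at most $Q$ queries of both kinds during $n$ terms. Choose the sequence uniformly at random. Let one of the first $2Q$ functions, chosen at random, predict it with certainty, and let all the others be uniform. On each term, with probability at least $1/2$ the learner has not yet found the special function, and then its expected loss is at least $\ln m$. Its expected regret is at least $(n\ln m)/2$. So a bound $c\ln j+C$ again forces $Q$ to be exponential in $n$.

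### 5.2 Consulting in order to find underlying causes

In this section there are no reviews, and the alphabet may be countably infinite. The sequence is generated by $f_i$. We regard distributions as vectors with the Euclidean norm, and write $e_y$ for the distribution concentrated on $y$. Put
$$d_j(t)=\|f_j(t,\cdot)-f_i(t,\cdot)\|^2,\qquad w_j=\frac1{j(j+1)} .$$
Thus $\|f_j-f_i\|_{2,n}^2=\sum_{t\le n}d_j(t)$. The functions need not be oblivious, so these quantities may depend on the sequence. Hypotheses about them are meant to hold with probability one.

**Definition 2** *A learner which names an index after each term* finds the generator *if, with probability one, it names $i$ after all but finitely many terms.*

As in [DMW], our learners name an index which minimizes a validity function $V(j,n)$.

**Theorem 6** *There is a learner with two consultations per term which finds the generator whenever $\|f_j-f_i\|_{2,n}\to\infty$ for all $j\ne i$.*

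**Proof.** Before term $t$, draw $I_t$ and $J_t$ independently with probabilities $w_j$, and consult both functions. If $(I_t,J_t)=(a,b)$, put
$$z_{ab}(t)=\tfrac18\big\langle f_b(t,\cdot)-f_a(t,\cdot),\ e_{s(t)}-f_a(t,\cdot)\big\rangle .$$
For all other pairs put $z_{ab}(t)=0$. Then $|z_{ab}(t)|\le1/4$. Define
$$P_{ab}(n)=\prod_{t\le n}(1+z_{ab}(t)),\qquad V(a,n)=w_a^{-2}\sum_bw_bP_{ab}(n).$$
Since $P_{aa}=1$, we have $V(a,n)\ge1/w_a$. Only finitely many $P_{ab}(n)$ differ from 1, so the minimum of $V$ can be found by a finite search.

The process $V(i,n)$ is a nonnegative martingale, and is bounded with probability one.

Now let $a\ne i$. Given the past, and given that $(a,i)$ is drawn, $z=z_{ai}(t)$ has mean $d_a(t)/8$ and satisfies $z^2\le d_a(t)/32$. Also $1/(1+z)\le1-z+2z^2$. So, given the past alone, $1/(1+z_{ai}(t))$ has mean at most $1-w_aw_id_a(t)/16$. Therefore
$$\exp\big(w_aw_i\|f_a-f_i\|_{2,n}^2/16\big)\big/P_{ai}(n)$$
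is a nonnegative supermartingale. It is bounded with probability one, so $P_{ai}(n)\to\infty$ and $V(a,n)\to\infty$. Together with $V(a,n)\ge1/w_a$, this gives $\min_{a\ne i}V(a,n)\to\infty$. □

**Theorem 7** *Allow one consultation per term.*

1. *Let $\rho$ be positive, nondecreasing and unbounded. There is a learner which finds the generator whenever*
$$\liminf_n\ \|f_j-f_i\|_{2,n}/\rho(n)>0\quad\text{for all }j\ne i$$
*if and only if $\sum_n\rho(n)^4/n^2=\infty$.*

2. *Let $0\le\epsilon_t\le1/4$. There is a learner which finds the generator whenever, for each $j\ne i$, $d_j(t)\ge\epsilon_t^2$ for all large $t$, if and only if $\sum_t\epsilon_t^4=\infty$.*

*The negative statements hold already for two oblivious functions on two symbols.*

For instance, distances growing like $(n/\ln n)^{1/4}$ are enough, and distances growing like $(n/\ln^2n)^{1/4}$ are not. Each direction of the theorem rests on a lemma.

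**Lemma 4** *Let $a_t\ge0$ and $\sum a_t^2<\infty$. There is a learner with one consultation per term which finds the generator whenever $\sum_ta_td_j(t)=\infty$ for all $j\ne i$.*

**Proof.** Scale so that $\sum a_t^2\le1$. Before term $t$, draw $J_t$ with probabilities $w_j$ and consult that function. Put
$$V(j,n)=2j^2+\frac1{w_j}\sum_{t\le n,\ J_t=j}a_t\,\|f_j(t,\cdot)-e_{s(t)}\|^2 .$$
Since $V(j,n)\ge2j^2$, the minimum can be found by a finite search.

Given the past, the increment of $V(j,\cdot)$ on term $t$ has mean $a_t(b(t)+d_j(t))$, where $b(t)=1-\|f_i(t,\cdot)\|^2$ does not depend on $j$. Its second moment is at most $4a_t^2/w_j$. Hence
$$V(j,n)=2j^2+\sum_{t\le n}a_t\big(b(t)+d_j(t)\big)+U_j(n),$$
where $U_j$ is a martingale with $EU_j(n)^2\le4/w_j$.

Each $U_j$ is bounded with probability one. By the maximal inequality, $\sup_n|U_j(n)|>j^2$ has probability at most $4/(w_jj^4)$. These probabilities are summable, so only finitely many of the events occur. Thus there is a finite random constant $C$ such that, for all $j$ and $n$,
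$$V(j,n)-V(i,n)\ge j^2-C+\sum_{t\le n}a_td_j(t).$$
The minimum of the right side over $j\ne i$ tends to infinity. □

**Lemma 5** *Let $0\le\epsilon_t\le1/4$ and $\sum\epsilon_t^4<\infty$. Every learner with one consultation per term fails to find the generator for some pair of oblivious functions on $\{0,1\}$ with $|f_1(t,1)-f_2(t,1)|=\epsilon_t$ for all $t$.*

**Proof.** Let $\psi$ be a smooth function, positive on $(1/4,3/4)$ and zero elsewhere, such that $\varphi=\psi^4$ is a probability density. Choose numbers $p_t$ with density $\varphi$ and fair signs $\sigma_t$, all independently. The generator gives the symbol 1 probability $p_t+\sigma_t\epsilon_t$. The other function gives it probability $p_t$. We compare the two ways of naming these functions $f_1$ and $f_2$.

If the learner consults the generator on a term with $\epsilon_t=\epsilon$, the answer has density
$$\varphi_\epsilon(p)=\tfrac12\big(\varphi(p-\epsilon)+\varphi(p+\epsilon)\big).$$
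If it consults the other function, the answer has density $\varphi$. In both cases, given the answer $p$ and everything seen earlier, the term equals 1 with probability exactly $p$. So the only evidence is the difference between the two densities.

We estimate that difference. Since $|\varphi''|=O(\psi^2)$ and $\psi$ is Lipschitz, Taylor's theorem gives
$$|\varphi_\epsilon(p)-\varphi(p)|=O\big(\epsilon^2(\psi(p)+\epsilon)^2\big).$$
Where $\psi(p)\ge\epsilon$, use $(\sqrt{\varphi_\epsilon}-\sqrt\varphi)^2\le(\varphi_\epsilon-\varphi)^2/\varphi$. Elsewhere use $(\sqrt{\varphi_\epsilon}-\sqrt\varphi)^2\le|\varphi_\epsilon-\varphi|$. Both bounds are $O(\epsilon^4)$. Therefore the affinity satisfies
$$A(\epsilon):=\int\sqrt{\varphi\varphi_\epsilon}\ \ge\ 1-O(\epsilon^4).$$
It is also positive for $\epsilon\le1/4$. Hence $A_*=\prod_tA(\epsilon_t)>0$.

Fix the learner's coins and the record of earlier answers and terms. Whichever function it consults next, the two namings give distributions for the next answer and term whose affinity is $A(\epsilon_t)$. Integrating out one term at a time, the two distributions of the whole record up to term $n$ have affinity $\prod_{t\le n}A(\epsilon_t)\ge A_*$.

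By the Cauchy–Schwarz inequality, the minimum of two densities with affinity $A$ has integral at least $A^2/2$. So for every $n$, the probabilities of a wrong guess under the two namings sum to at least $A_*^2/2$. If the learner found the generator for every pair, both probabilities would tend to zero by bounded convergence. □

**Proof of Theorem 7.** We use two classical facts about nonnegative series [HLP].

- (Abel–Dini) If $\sum x_n^2=\infty$ and $b_n=x_n/(1+\sum_{u\le n}x_u^2)$, then $\sum b_n^2<\infty$ and $\sum b_nx_n=\infty$.
- (Dual of Hardy's inequality) If $a_t=\sum_{n\ge t}b_n/n$, then $\sum a_t^2\le4\sum b_n^2$.

For part 2, suppose $\sum\epsilon_t^4=\infty$. Apply the first fact with $x_t=\epsilon_t^2$, and use Lemma 4 with $a_t=b_t$. The converse is Lemma 5.

For part 1, put $x_n=\rho(n)^2/n$. If $\sum x_n^2=\infty$, define $b_n$ and then $a_t$ as above. Then $\sum a_t^2<\infty$, and for each $j\ne i$,
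$$\sum_ta_td_j(t)=\sum_n\frac{b_n}n\,\|f_j-f_i\|_{2,n}^2=\infty ,$$
because the terms on the right are eventually at least a constant times $b_nx_n$. Lemma 4 gives the learner.

If $\sum x_n^2<\infty$, put $\epsilon_t^2=\min\{1/16,\ \rho(2t)^2/t\}$. Then $\sum\epsilon_t^4\le4\sum x_n^2<\infty$, and the second entry is the minimum for all large $t$. For large $n$, the pair given by Lemma 5 satisfies
$$\|f_1-f_2\|_{2,n}^2\ge2\sum_{n/2\le t\le n}\frac{\rho(2t)^2}t\ge\rho(n)^2 .$$
So the pair meets the hypothesis, and the learner fails on it. □

**Example 2** A deterministic learner with one consultation per term can fail even when two functions differ by $1/4$ on every term. Suppose all the answers it receives give the symbol 1 probability $1/2$. Then the function it consults next is determined by the earlier terms. So we may define two dependent prediction functions by letting the consulted one say $1/2$ and the other say $1/2+\sigma_t/4$, for fixed signs $\sigma_t$. If the signs are chosen at random, the learner sees only answers of $1/2$ and fair coin flips, whichever function is the generator. It therefore fails for some choice of signs, and the coin flips in Lemma 4 are necessary.
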